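# ACTIVE MANIFOLDS AND SENSITIVITY WITHOUT TRANSVERSALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis showed that a strong critical point of a parametric partly smooth function moves smoothly on the active manifold, provided that manifold is transversal to the fibers of the parameter. We remove the transversality assumption, keeping strict complementarity and a second-order condition at one multiplier. Critical points on the manifold with nearby multipliers then persist, uniquely, over a possibly thin set of parameters, and they obey a dichotomy: either this set is a manifold on which they vary smoothly, or their dependence on the parameter is Hölder with exponent one half and no better. A rank condition decides between the two cases. Assuming also prox-regularity, the basic constraint qualification, and the second-order condition at every multiplier, we expand the minimizers for all small perturbations, with a remainder that cannot be improved, and we show that the local optimal value function is partly smooth exactly in the smooth case.

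**Key words.** partial smoothness, active manifold, sensitivity, nonunique multipliers, Hölder continuity, value function

**AMS subject classifications.** 90C31, 49K40, 49J52

## 1. Introduction

The activity at an optimal solution can be fragile even in very simple problems. Given real parameters $a$ and $b$, consider

$$\min_{u\in\mathbf R}\ |b-au|+\tfrac12u^2. \tag{1.1}$$

The objective is smooth on the surface $b=au$ and has a kink across it. When $a=b=0$ the problem is a strongly convex quadratic, and its solution lies on the surface. After a perturbation, however, the solution remains there only if $|b|\le a^2$, and changing $b$ from $-a^2$ to $a^2$ moves it a distance $2|a|$. The activity survives only in a thin region, and within that region the solution obeys a square-root law.

A general framework for such questions is the theory of partial smoothness, due to Lewis [10]. Consider Euclidean spaces $Y$ and $Z$, a function $p$ on $Y\times Z$ that is partly smooth relative to a manifold $\mathcal Q$, and a point $x_0=(y_0,z_0)\in\mathcal Q$. Write $p_y=p(y,\cdot)$ and $\mathcal Q_y=\{z:(y,z)\in\mathcal Q\}$. The main result of that paper, [10, Thm. 5.7], assumes that $z_0$ is a strong critical point of $p_{y_0}$ relative to $\mathcal Q_{y_0}$, along with the transversality condition

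$$(w,0)\in N_{\mathcal Q}(x_0)\ \Rightarrow\ w=0. \tag{1.2}$$

It concludes that, for $y$ near $y_0$, the restriction of $p_y$ to $\mathcal Q_y$ has a locally unique critical point $\Psi(y)$, which is a strong critical point of $p_y$ and a $C^1$ function of $y$.

Condition (1.2) plays the role of linear independence of the active constraint gradients. It fails in problem (1.1). It also fails for a sum of norms whose vanishing terms impose more equations than there are variables. Our aim is to describe what happens without it.

(a) *Persistence.* Suppose one multiplier satisfies strict complementarity and a second-order condition. With no constraint qualification at all, critical points on $\mathcal Q$ with nearby multipliers persist uniquely over a set $P$ of parameters, which contains a manifold of explicit dimension (Theorem 4.1).

(b) *A dichotomy.* Under the same assumptions, either $P$ is locally a $C^2$ manifold on which $\Psi$ is $C^1$, or $\Psi$ is Hölder with exponent $1/2$ and no better. In particular, any Hölder estimate on $P$ with a larger exponent forces smoothness. The theorem of Lewis is a special case of the first alternative (Corollary 4.5).

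(c) *A gap in the constant.* Keep the hypotheses of Lewis, but weaken (1.2) to the basic constraint qualification, which every locally Lipschitz function satisfies. Then the squared Hölder constant of $\Psi$ at $y_0$, suitably normalized, is either zero or lies between the width and the diameter of the multiplier set. These bounds are sharp (Theorem 4.6 and Example 6.1).

(d) *All parameters.* Add to the assumptions in (a) prox-regularity, the basic qualification, and the second-order condition at every multiplier. Then minimizers have an expansion valid for all small perturbations, including those that drive them off $\mathcal Q$ (Theorem 5.5). The local value function is partly smooth if and only if the first alternative in (b) holds (Theorem 5.6).

The theorem of Lewis has been developed in several ways. Under prox-regularity, strong critical points are local minimizers and the active manifold is identifiable [8]. Connections with tilt stability and identifiable sets appear in [12, 4], and a constant-rank description of partial smoothness in [11]. Recent refinements treat generalized equations [7] and $\mathcal U$-Hessians [13], while [5] dispenses with strict complementarity for mirror-stratifiable functions. In the sensitivity results that we know from this literature, either (1.2) is assumed, or the nonsmooth term is independent of the parameter, in which case (1.2) is automatic.

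Nonunique multipliers are familiar in nonlinear programming. Lipschitz dependence can then fail [16], square-root upper estimates remain valid [6, 14], and a constant rank qualification restores piecewise smoothness [15]. Izmailov, Kurennoy, and Solodov [9] showed that degenerate noncritical solutions survive only thin sets of perturbations. For general functions satisfying the basic qualification, Benko and Rockafellar [1] derive continuity of minimizers and a formula for subgradients of the value function from strong variational sufficiency, and characterize Lipschitz stability by a graphical derivative bound. The upper estimates in Theorem 4.1(i) are therefore of a known type. To our knowledge, the exclusion of all intermediate behavior in (b) and (c), and the criterion in (d), are new.

The min-max form of our expansion comes from the perturbation theory of Shapiro [18] and Bonnans, Cominetti, and Shapiro [2], which treats nonlinear programs and second-order regular constraints. Partial smoothness gives no comparable second-order information away from the active manifold, and Example 6.3 shows that Lipschitz expansions can fail in our setting.

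## 2. Multipliers

Our terminology is that of [17] and [10]. "Smooth" means $C^2$, and manifolds are smooth unless we say otherwise. The subspace parallel to a convex set $C$ is $\operatorname{par}C$, and $\hat\partial$, $\partial$, $\partial^\infty$ denote the regular, limiting, and horizon subdifferentials.

A function $h$ is *partly smooth* at $\bar x$ relative to $\mathcal M$ if the following hold: $\mathcal M$ is a manifold around $\bar x$; $h|_{\mathcal M}$ agrees near $\bar x$ with a smooth function $\tilde h$; $h$ is regular and has a subgradient at each nearby point of $\mathcal M$; $\operatorname{par}\partial h(\bar x)=N_{\mathcal M}(\bar x)$; and $\partial h$ is continuous at $\bar x$ relative to $\mathcal M$. In this case, by [10, Props. 2.4 and 2.10], all $x\in\mathcal M$ near $\bar x$ satisfy

$$\operatorname{aff}\partial h(x)=\nabla\tilde h(x)+N_{\mathcal M}(x),\qquad \partial^\infty h(x)\subset N_{\mathcal M}(x). \tag{2.1}$$

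The point $\bar x$ is a *strong critical point* if furthermore $0\in\operatorname{ri}\partial h(\bar x)$ and $h|_{\mathcal M}$ grows at least quadratically from $\bar x$.

The first lemma isolates the separation argument in the proof of [10, Thm. 5.7].

**Lemma 2.2** (interior subgradients). *Suppose $h$ is partly smooth at $\bar x$ relative to $\mathcal M$, and $\bar v\in\operatorname{ri}\partial h(\bar x)$. If $(x,v)$ is close to $(\bar x,\bar v)$, with $x\in\mathcal M$ and $v\in\operatorname{aff}\partial h(x)$, then $v\in\operatorname{ri}\partial h(x)$.*

*Proof.* Suppose the conclusion fails along $(x_k,v_k)\to(\bar x,\bar v)$. By (2.1) there are unit vectors $e_k\in N_{\mathcal M}(x_k)$ with $\langle e_k,v-v_k\rangle\le0$ for all $v\in\partial h(x_k)$. By subgradient continuity, any cluster point $e\in N_{\mathcal M}(\bar x)$ satisfies $\langle e,v-\bar v\rangle\le0$ for all $v\in\partial h(\bar x)$. This is false for $v=\bar v+te$ with $t>0$ small. □

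From now on $p:Y\times Z\to\overline{\mathbf R}$ is partly smooth at every point of a manifold $\mathcal Q$ containing $x_0=(y_0,z_0)$. We define the set of *multipliers* at a point $x$ and, for $x\in\mathcal Q$, an associated subspace:

$$\Lambda(x)=\{w:(w,0)\in\partial p(x)\},\qquad K(x)=\{w:(w,0)\in N_{\mathcal Q}(x)\}.$$

Thus (1.2) says $K(x_0)=\{0\}$. If $x\in\mathcal Q$ and $w\in\Lambda(x)$, then $x$ is a critical point of the restriction to $\mathcal Q$ of $(y,z)\mapsto p(y,z)-\langle w,y\rangle$. This restriction therefore has a well-defined Hessian at $x$, a quadratic form $H_{x,w}$ on $T_{\mathcal Q}(x)$.

**Definition 2.3** (strong multipliers). A multiplier $w$ at $x\in\mathcal Q$ is *definite* if $H_{x,w}(0,z)>0$ for all nonzero $(0,z)\in T_{\mathcal Q}(x)$. It is *strong* if it is definite and $(w,0)\in\operatorname{ri}\partial p(x)$.

Notice that $\operatorname{par}\Lambda(x)=K(x)$ whenever there is a strong multiplier at $x$. We fix the subspaces

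$$T=T_{\mathcal Q}(x_0),\quad A=\operatorname{proj}_YT,\quad B=A^\perp=K(x_0),\quad E=\{z:(0,z)\in T\},\quad F=E^\perp,$$

so that $Y=A\oplus B$ and $Z=E\oplus F$.

Some of our results, though not Theorem 4.1, use the *basic qualification*

$$(w,0)\in\partial^\infty p(x_0)\ \Rightarrow\ w=0. \tag{2.4}$$

It holds if $p$ is locally Lipschitz, and by (2.1) it follows from (1.2). We call $z$ a *stationary point* of $p_y$ if $0\in\partial p_y(z)$. The next lemma records standard consequences of the outer semicontinuity of subgradients and horizon subgradients [17, Prop. 8.7] and of partial subdifferentiation [17, Cor. 10.11].

**Lemma 2.5** (basic qualification). *Suppose (2.4) holds. Then $\Lambda(x_0)$ is compact. Given an open set $\Omega\supset\Lambda(x_0)$, every $x=(y,z)$ with $(x,p(x))$ sufficiently close to $(x_0,p(x_0))$ satisfies*

$$\Lambda(x)\subset\Omega\quad\text{and}\quad\partial p_y(z)\subset\operatorname{proj}_Z\partial p(x).$$

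*If also $x\in\mathcal Q$, then the second inclusion is an equality and $p_y$ is regular at $z$.*

We can now relate Definition 2.3 to the hypothesis of Lewis.

**Proposition 2.6** (strong critical points). *Suppose (2.4) holds and $z_0$ is a strong critical point of $p_{y_0}$ relative to $\mathcal Q_{y_0}$. Then there is a strong multiplier at $x_0$, and every multiplier at $x_0$ is definite. Indeed $T_{\mathcal Q_{y_0}}(z_0)=E$, and for each $w\in\Lambda(x_0)$ the form $H_{x_0,w}(0,\cdot)$ is the Hessian $H$ of $p_{y_0}|_{\mathcal Q_{y_0}}$ at $z_0$.*

*Proof.* By Lemma 2.5, $\partial p_{y_0}(z_0)=\operatorname{proj}_Z\partial p(x_0)$. Taking relative interiors gives a vector $w_0$ with $(w_0,0)\in\operatorname{ri}\partial p(x_0)$. Taking parallel subspaces gives $N_{\mathcal Q_{y_0}}(z_0)=\operatorname{proj}_ZN_{\mathcal Q}(x_0)$, whose orthogonal complement is $E$. Hence $H_{x_0,w}(0,\cdot)$ can be computed along smooth curves in $\{y_0\}\times\mathcal Q_{y_0}$, on which $\langle w,y\rangle$ is constant. So it equals $H$, which is positive definite by quadratic growth. □

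## 3. Coordinates on the active manifold

In this section and the next we make the following assumption.

*Assumption* 3.1 (a strong multiplier). The bounded open set $\Omega\subset Y$ contains a strong multiplier $w_0$ at $x_0$, and every multiplier at $x_0$ in $\operatorname{cl}\Omega$ is definite.

This asks for no more than one strong multiplier. As the formulas below show, definiteness is an open condition on $\Lambda(x_0)$, so a small ball around $w_0$ will serve as $\Omega$.

In all proofs we translate the variables and subtract an affine function of $y$ from $p$, so that

$$x_0=0,\qquad p(0)=0,\qquad w_0=0.$$

Then $\Lambda:=\Lambda(0)$ is a convex neighborhood of the origin in $B$.

The map $(y,z)\mapsto(\operatorname{proj}_Ay,\operatorname{proj}_Ez)$ is injective on $T$, and $\dim T=\dim A+\dim E$. Near the origin, $\mathcal Q$ is therefore parametrized by

$$\chi(a,u)=\big(a+\beta(a,u),\ u+\nu(a,u)\big)\qquad(a\in A,\ u\in E), \tag{3.2}$$

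where the smooth maps $\beta$ and $\nu$ take values in $B$ and $F$ and vanish at the origin. The definitions of $A$ and $E$ give $\nabla\beta(0)=0$ and $\nabla_u\nu(0)=0$. Put $g=p\circ\chi$, so that $\nabla g(0)=0$, and define

$$L(a,u,\lambda)=g(a,u)-\langle\lambda,\beta(a,u)\rangle\qquad(\lambda\in B).$$

Consider $x=\chi(a,u)$ and $w=\alpha+\lambda$, with $\alpha\in A$ and $\lambda\in B$. By (2.1), a vector $v$ lies in $\operatorname{aff}\partial p(x)$ exactly when $\nabla\chi(a,u)^*v=\nabla g(a,u)$. Hence

$$(w,0)\in\operatorname{aff}\partial p(x)\iff\nabla_uL(a,u,\lambda)=0\ \text{ and }\ \alpha=\nabla_aL(a,u,\lambda). \tag{3.3}$$

Similarly,

$$K(x)=\{\lambda-\nabla_a\beta(a,u)^*\lambda:\ \lambda\in B,\ \nabla_u\beta(a,u)^*\lambda=0\}, \tag{3.4}$$

a subspace of dimension $\dim B-\operatorname{rank}\nabla_u\beta(a,u)$.

In these coordinates, $H_{x,w}$ is the Hessian of $L(\cdot,\cdot,\lambda)$, and tangent vectors with zero $Y$-component have zero $a$-coordinate. So a multiplier is definite whenever $\nabla^2_{uu}L$ is positive definite. At $x=0$ the converse also holds.

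The set of $\lambda$ for which $\nabla^2_{uu}L(0,0,\lambda)$ is positive definite is open and convex, and contains the compact set $\Lambda\cap\operatorname{cl}\Omega$. We can thus choose a bounded, convex, relatively open set $W\subset B$ containing $\Lambda\cap\operatorname{cl}\Omega$, open balls $A_0\subset A$ and $E_0\subset E$ centered at the origin, and constants $\mu,c>0$ with the following property. On the closure of $A_0\times E_0\times W$ we have $\nabla^2_{uu}L\succeq\mu I$, and the first and second derivatives of $L$, $\beta$, and $\nu$ in $(a,u)$ are bounded by $c$.

Since $\|\nabla_uL(a,0,\lambda)\|\le c\|a\|$, the minimizer $\hat u(a,\lambda)$ of $L(a,\cdot,\lambda)$ over $\operatorname{cl}E_0$ has norm at most $2c\|a\|/\mu$. After shrinking $A_0$, it lies in $E_0$ and is the only zero of $\nabla_uL(a,\cdot,\lambda)$ there. By the implicit function theorem, $\hat u$ is $C^1$ on $A_0\times W$. So are the maps

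$$\hat x=(\hat y,\hat z)=\chi(a,\hat u(a,\lambda)),\qquad \hat w=\lambda+\nabla_aL(a,\hat u(a,\lambda),\lambda).$$

Uniformly in $\lambda\in W$ we have

$$\hat x(a,\lambda)=O(\|a\|),\qquad \hat w(a,\lambda)-\lambda=O(\|a\|),\qquad \hat y(a,\lambda)-a=O(\|a\|^2). \tag{3.5}$$

Finally, let $W_0=\{\lambda\in\Omega:(\lambda,0)\in\operatorname{ri}\partial p(0)\}$. This is a relatively open subset of $B$, with $0\in W_0\subset W$.

**Lemma 3.6** (parametrization).

(i) *If $x=(y,z)\in\mathcal Q$ is close to the origin and $w\in\Lambda(x)\cap\Omega$, then $x=\hat x(a,\lambda)$ and $w=\hat w(a,\lambda)$, where $a=\operatorname{proj}_Ay$ and $\lambda=\operatorname{proj}_Bw\in W$.*

(ii) *Given a compact set $S\subset W_0$, for all small $a\in A$ and all $\lambda\in S$, the vector $\hat w(a,\lambda)$ lies in $\Omega$ and is a strong multiplier at $\hat x(a,\lambda)$.*

*Proof.* As $x\to0$ in $\mathcal Q$, every cluster point of such multipliers $w$ lies in $\Lambda\cap\operatorname{cl}\Omega\subset W$. So $\lambda\in W$ when $x$ is small, and (i) follows from (3.3). Part (ii) follows from (3.3), (3.5), Lemma 2.2, and compactness. □

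**Lemma 3.7** (comparison). *Given $(a,\lambda)$ and $(a',\lambda')$ in $A_0\times W$, let $u=\hat u(a,\lambda)$ and $b=\beta(a,u)$, and define $u'$ and $b'$ likewise. Then*

$$\langle u-u',G(u-u')\rangle=\langle\lambda-\lambda',b-b'\rangle+\langle\xi,a-a'\rangle,$$

*where $G$ is the average of two values of $\nabla^2_{uu}L$ and $\xi$ is the difference of two values of $\nabla_aL$, all taken on $[a,a']\times[u,u']\times\{\lambda,\lambda'\}$.*

*Proof.* Since $\nabla_uL(a,u,\lambda)=0$, Taylor's theorem in $u$ followed by the mean value theorem in $a$ gives

$$L(a',u',\lambda)-L(a,u,\lambda)=\tfrac12\langle u-u',G_1(u-u')\rangle+\langle\xi_1,a'-a\rangle,$$

with $G_1$ a value of $\nabla^2_{uu}L$ and $\xi_1$ a value of $\nabla_aL$. Add the same identity with primed and unprimed quantities exchanged. The left-hand sides sum to $\langle\lambda-\lambda',b-b'\rangle$. □

## 4. Sensitivity

Given open neighborhoods $V$ of $y_0$ and $U$ of $z_0$, we define the *persistence set*

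$$P=\{y\in V:\ \Lambda(y,z)\cap\Omega\ne\emptyset\text{ for some }z\in\mathcal Q_y\cap U\}.$$

Any such $z$ is a stationary point of $p_y$, since $(w,0)\in\hat\partial p(y,z)$ implies $0\in\hat\partial p_y(z)$. Our main result is the following.

**Theorem 4.1** (sensitivity without transversality). *Suppose $p$ is partly smooth relative to $\mathcal Q$ and Assumption 3.1 holds. Then for all sufficiently small $V$ and $U$ the following statements are true.*

(i) *For each $y\in P$, the point $z=\Psi(y)$ in the definition of $P$ is unique. There is a constant $\kappa$ such that all $y,y'\in P$ satisfy*

$$\|\Psi(y)-\Psi(y')\|\le\kappa\|y-y'\|^{1/2},\qquad\|\Psi(y)-z_0\|\le\kappa\|y-y_0\|,$$

$$\operatorname{dist}(y-y_0,A)\le\kappa\|y-y_0\|^2.$$

(ii) *The set $P$ contains a $C^1$ manifold $P_0$ through $y_0$, with tangent space $A$ there. On $P_0$ the map $\Psi$ is $C^1$, and there is a strong multiplier at each point $(y,\Psi(y))$.*

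(iii) *Exactly one of the following cases holds.*

*Smooth case. Near $y_0$, the set $P$ coincides with $P_0$ and is a $C^2$ manifold with normal space $N_P(y)=K(y,\Psi(y))$, and $y\mapsto p(y,\Psi(y))$ is $C^2$ on it.*

*Square-root case. The intersection of $P$ with each neighborhood of $y_0$ contains a $C^1$ manifold of dimension $\dim A+1$, and*

$$\limsup_{\substack{y,y'\to y_0\text{ in }P\\ y\ne y'}}\frac{\|\Psi(y)-\Psi(y')\|}{\|y-y'\|^{1/2}}>0. \tag{4.2}$$

(iv) *The smooth case holds if and only if $\dim K(y,\Psi(y))$ is constant for $y\in P$ near $y_0$.*

*Proof.* Take $V$ and $U$ bounded and so small that $\mathcal Q\cap(V\times U)\subset\chi(A_0\times E_0)$ and Lemma 3.6(i) applies throughout. Consider two points $(y,z)$ and $(y',z')$ as in the definition of $P$. They have the form $\hat x(a,\lambda)$ and $\hat x(a',\lambda')$, so Lemma 3.7 gives

$$\mu\|u-u'\|^2\le(\operatorname{diam}W+2c)\,\|y-y'\|.$$

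Since $z=u+\nu(a,u)$ and $\nu$ is Lipschitz, uniqueness and the Hölder estimate follow. The other two estimates in (i) come from (3.5).

For (ii), let $P_0$ consist of the points $\hat y(a,0)$ for small $a$. This is the graph over $A$ of the $C^1$ map $\gamma(a)=\beta(a,\hat u(a,0))$, and $\nabla\gamma(0)=0$. By Lemma 3.6(ii), $P_0\subset P$, $\Psi(\hat y(a,0))=\hat z(a,0)$, and $\hat w(a,0)$ is a strong multiplier.

The dichotomy depends on the linear maps

$$M(a)=\nabla_u\beta(a,\hat u(a,0)):E\to B.$$

Since $\nabla_ug(a,\hat u(a,0))=0$, we have

$$\nabla_uL(a,\hat u(a,0),\lambda)=-M(a)^*\lambda\qquad\text{for all }\lambda\in B. \tag{4.3}$$

Suppose first that $M(a)=0$ for all small $a$. Then (4.3) shows $\hat u(a,\lambda)=\hat u(a,0)$ for all $\lambda\in W$, so $P$ and $P_0$ coincide near the origin. By the chain rule,

$$\nabla\gamma(a)=\nabla_a\beta(a,\hat u(a,0)),\qquad \nabla\big[g(a,\hat u(a,0))\big]=\nabla_ag(a,\hat u(a,0)).$$

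Both right-hand sides are $C^1$, so $\gamma$ and $g(a,\hat u(a,0))$ are $C^2$. The normal space to the graph of $\gamma$ is $\{\lambda-\nabla\gamma(a)^*\lambda:\lambda\in B\}$, which is $K(\hat x(a,0))$ by (3.4). Thus the smooth case holds, and the dimension in (iv) is constant.

Otherwise there is a sequence $a_k\to0$ with $M_k:=M(a_k)\ne0$. By (3.4), $\dim K(\hat x(a_k,0))<\dim B$, so the dimension in (iv) is not constant. Choose $\rho>0$ so that $W_0$ contains the closed ball of radius $\rho$ about the origin in $B$. Choose $\lambda_k\in B$ with $\|\lambda_k\|=\rho$ and $\|M_k^*\lambda_k\|=\rho\|M_k\|$, and put

$$u_k=\hat u(a_k,0),\quad u_k'=\hat u(a_k,\lambda_k),\quad y_k=\hat y(a_k,0),\quad y_k'=\hat y(a_k,\lambda_k).$$

By Lemma 3.6(ii), $y_k$ and $y_k'$ lie in $P$ for large $k$, and both tend to the origin. From (4.3),

$$\rho\|M_k\|=\|\nabla_uL(a_k,u_k,\lambda_k)-\nabla_uL(a_k,u_k',\lambda_k)\|\le c\|u_k-u_k'\|.$$

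In particular $u_k\ne u_k'$, so $y_k\ne y_k'$ by uniqueness. Taylor's theorem for $\beta(a_k,\cdot)$ now gives

$$\|y_k-y_k'\|\le\|M_k\|\,\|u_k-u_k'\|+c\|u_k-u_k'\|^2\le\Big(\frac c\rho+c\Big)\|u_k-u_k'\|^2.$$

Since $\|u_k-u_k'\|\le\|\Psi(y_k)-\Psi(y_k')\|$, inequality (4.2) follows.

Finally, implicit differentiation shows

$$\nabla_\lambda\hat y(a_k,0)=M_k\big(\nabla^2_{uu}g(a_k,u_k)\big)^{-1}M_k^*\ne0.$$

This map has range in $B$, while $\operatorname{proj}_A\hat y(a,\lambda)=a$. So the restriction of $\hat y$ to $A$ times a suitable line in $B$ is an immersion at $(a_k,0)$. For large $k$, a small piece of its image is a $C^1$ manifold of dimension $\dim A+1$ in $P$. Thus the square-root case holds. The two cases are exclusive, since in the smooth case $\Psi$ is Lipschitz on $P$ near $y_0$. □

The last estimate in (i) shows that $P$ has Lebesgue density zero at $y_0$ whenever (1.2) fails. Some restriction on the parameters is therefore unavoidable.

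**Note 4.4** (removing the set $\Omega$). Suppose (2.4) holds, there is a strong multiplier at $x_0$, and every multiplier there is definite. By Proposition 2.6, this is so whenever (2.4) holds and $z_0$ is a strong critical point. In this situation we always choose $\Omega\supset\Lambda(x_0)$. By Lemma 2.5, $P$ is then simply the set of $y\in V$ for which $p_y$ has a stationary point in $\mathcal Q_y\cap U$, and $\Psi(y)$ is the only such point.

**Corollary 4.5** (constant rank). *Suppose (2.4) holds, $z_0$ is a strong critical point of $p_{y_0}$ relative to $\mathcal Q_{y_0}$, and $\dim K$ is constant on $\mathcal Q$ near $x_0$. Then the smooth case holds, and a point $y$ near $y_0$ lies in $P$ if and only if $\mathcal Q_y\cap U\ne\emptyset$. For such $y$, the point $\Psi(y)$ is the only critical point of $p_y|_{\mathcal Q_y\cap U}$, and it is a strong critical point of $p_y$ relative to $\mathcal Q_y\cap U$.*

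*Proof.* By (3.4), $\beta$ is locally independent of $u$. So the smooth case holds, and $\mathcal Q_y\cap U$ is nonempty precisely when $y=\hat y(a,0)$. This set is then a manifold parametrized by $u$, with normal spaces $\operatorname{proj}_ZN_{\mathcal Q}(y,z)$, and on it $p_y$ is the strongly convex function $g(a,\cdot)$.

By Lemma 2.5, $p_y$ is regular along this manifold, with subdifferential $\operatorname{proj}_Z\partial p(y,z)$. That set is parallel to the normal space and inner semicontinuous in $z$, so $p_y$ is partly smooth (see [10, Note 2.9]). Projecting the inclusion $(\hat w(a,0),0)\in\operatorname{ri}\partial p(\hat x(a,0))$ gives $0\in\operatorname{ri}\partial p_y(\Psi(y))$. □

Under (1.2) we have $B=\{0\}$, so the rank is constant and $P$ is a neighborhood of $y_0$. Corollary 4.5 then reduces to [10, Thm. 5.7].

At a strong critical point we can measure the gap between the two cases. The *width* of $\Lambda(x_0)$ is the least length of the interval $\langle\Lambda(x_0),e\rangle$ over unit vectors $e\in B$.

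**Theorem 4.6** (size of the gap). *Suppose (2.4) holds and $z_0$ is a strong critical point of $p_{y_0}$ relative to $\mathcal Q_{y_0}$. With $H$ as in Proposition 2.6, define*

$$\theta=\limsup_{\substack{y,y'\to y_0\text{ in }P\\ y\ne y'}}\frac{H\big(\operatorname{proj}_E(\Psi(y)-\Psi(y'))\big)}{\|y-y'\|},$$

*with $\theta=0$ if $y_0$ is isolated in $P$. Then $\theta=0$ in the smooth case, whereas in the square-root case*

$$\operatorname{width}\Lambda(x_0)\le\theta\le\operatorname{diam}\Lambda(x_0).$$

*Proof.* The smooth case is clear. By Proposition 2.6, the form $\nabla^2_{uu}L(0,0,\lambda)$ equals $H$ for all $\lambda\in\Lambda$. Since $\Lambda$ has interior in $B$, we deduce $\nabla^2_{uu}\beta(0)=0$, and the equality holds for every $\lambda\in B$.

Apply Lemma 3.7 to points $y,y'\to0$ in $P$. Then $G\to H$ and $\xi\to0$, while $\lambda$ and $\lambda'$ approach the set $\Lambda$ by Lemma 2.5. This proves the upper bound.

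For the lower bound, give $E$ the inner product associated with $H$, and compute gradients, norms, and adjoints accordingly. Take $a_k$, $M_k$, and $u_k$ as in the proof of Theorem 4.1. As $k\to\infty$, the Hessians $\nabla^2_{uu}L$ at the relevant points tend to the identity, and $\nabla^2_{uu}\beta$ tends to zero. Hence (4.3) and Taylor's theorem give, uniformly in $\lambda\in W$,

$$\hat u(a_k,\lambda)=u_k+M_k^*\lambda+o(\|M_k\|),\qquad \hat y(a_k,\lambda)=\hat y(a_k,0)+M_kM_k^*\lambda+o(\|M_k\|^2).$$

Choose unit vectors $e_k\in B$ with $M_kM_k^*e_k=\|M_k\|^2e_k$. We may assume $e_k\to e$.

Let $0<t<\operatorname{width}\Lambda$. Comparing support functions shows that $te$ lies in the interior of $\Lambda-\Lambda$ relative to $B$. So there is a vector $\lambda$ such that both $\lambda$ and $\lambda+te$ lie in $\operatorname{ri}\Lambda=W_0$. By Lemma 3.6(ii), the points $\hat y(a_k,\lambda)$ and $\hat y(a_k,\lambda+te_k)$ belong to $P$ for large $k$. For this pair, the quotient defining $\theta$ is

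$$\frac{t^2\|M_k\|^2(1+o(1))}{t\|M_k\|^2(1+o(1))}\to t.$$

Hence $\theta\ge t$, and the result follows. □

## 5. Minimizers and the value function

So far we have used neither convexity nor prox-regularity. Partial smoothness alone does not ensure that strong critical points are minimizers [10, Sect. 7], so to study minimizers we follow [8] in assuming prox-regularity.

*Assumption* 5.1. The function $p$ is proper, lower semicontinuous, and prox-regular at $x_0$. Condition (2.4) holds, there is a strong multiplier at $x_0$, and every multiplier at $x_0$ is definite.

We choose $\Omega$ as in Note 4.4 and keep the normalization of section 3. Prox-regularity at $x_0$ [17, Def. 13.27] means that for each $\bar v\in\partial p(x_0)$ there is a constant $r$ such that

$$p(x')\ge p(x)+\langle v,x'-x\rangle-r\|x'-x\|^2 \tag{5.2}$$

whenever $x$ and $x'$ are near $x_0$, $p(x)$ is near $p(x_0)$, and $v\in\partial p(x)$ is near $\bar v$. By compactness, one constant and one neighborhood serve for all $v$ in some open set containing $\Lambda\times\{0\}$. By Lemma 2.5, they serve in particular for all $v\in\Lambda(x)\times\{0\}$.

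We also need the following facts about minimization [17, Thms. 1.17, 9.13, and 10.13]. Suppose $f(y,z)$ is proper and lower semicontinuous, with domain bounded in $z$, and $f_*=\min_zf(\cdot,z)$ is finite at $y$. Each subgradient $w$ of $f_*$ at $y$ satisfies $(w,0)\in\partial f(y,z)$ for some minimizer $z$, and likewise for horizon subgradients. Each regular subgradient satisfies $(w,0)\in\hat\partial f(y,z)$ for every minimizer $z$. If $\partial^\infty f_*(y)=\{0\}$, then $f_*$ is Lipschitz near $y$.

Each point near the origin can be written uniquely as

$$x=\chi(a,u)+(s,n)\qquad(s\in B,\ n\in F),$$

and $(a,u,s,n)$ is a smooth coordinate system. Let $\sigma$ denote the support function of $\Lambda$.

**Lemma 5.3** (estimates off the manifold). *Under Assumption 5.1, there is a constant $\delta>0$ such that the following hold.*

(i) *For each $\epsilon\in(0,1]$, all $x$ sufficiently near the origin satisfy*

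$$p(x)\ge g(a,u)+(1-\epsilon)\sigma(s)+\epsilon\delta\|(s,n)\|.$$

(ii) *As $(a,u,s)\to0$, we can choose $n=O(\|s\|)$ so that*

$$p(x)\le g(a,u)+\sigma(s)+o(\|s\|).$$

*Proof.* Let $\tau$ be the support function of $\partial p(0)$. This set is a neighborhood of the origin in $T^\perp$, and $B\times F$ meets $T$ only at the origin. So for some $\delta>0$ we have $\tau\ge2\delta\|\cdot\|$ on $B\times F$. Also $\tau(s,n)\ge\sigma(s)$.

Suppose (i) fails along $x_k=x_k'+e_k\to0$, where $x_k'\in\mathcal Q$ and $0\ne e_k\in B\times F$. We may assume $e_k/\|e_k\|\to e=(s,n)$. Given $v\in\partial p(0)$, choose $v_k\in\partial p(x_k')$ converging to $v$. Then (5.2) shows

$$\langle v,e\rangle\le\liminf_k\frac{p(x_k)-p(x_k')}{\|e_k\|}\le(1-\epsilon)\sigma(s)+\epsilon\delta.$$

Taking the supremum over $v$ contradicts $\tau(e)\ge(1-\epsilon)\sigma(s)+2\epsilon\delta$.

For (ii), let $f(a,u,s,n)=p(x)-g(a,u)$, and let $q(a,u,s)$ be its minimum over $n$ in a small closed ball. By (i) with $\epsilon=1$, we have $q(a,u,0)=0$, and $n=0$ is the only minimizer at the origin.

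The subgradients and horizon subgradients of $f$ at the origin are the vectors $(0,0,\operatorname{proj}_Bw,\zeta)$, where $(w,\zeta)$ is a subgradient or horizon subgradient, respectively, of $p$ there. (Such pairs lie in $T^\perp$, so $\zeta\in F$.) The facts quoted above, together with (2.4), show that $q$ is Lipschitz near the origin and $\partial q(0)\subset\{0\}\times\{0\}\times\Lambda$. The mean value theorem for Lipschitz functions [3, Thm. 2.3.7] and outer semicontinuity of the generalized gradient now give

$$q(a,u,s)=q(a,u,s)-q(a,u,0)\le\sigma(s)+o(\|s\|).$$

By (i), any minimizing $n$ satisfies $\delta\|n\|\le q(a,u,s)=O(\|s\|)$. □

Fix a small $\eta>0$, and define the *local value function*

$$\varphi(y)=\min\{p_y(z):\|z-z_0\|\le\eta\}.$$

By a *minimizer for* $y$ we mean a point attaining this minimum. For small $y$ and $\|z\|\le\eta$, Lemma 5.3(i) gives

$$p(y,z)\ge g(a,\hat u(a,0))+\frac\mu2\|u-\hat u(a,0)\|^2+\delta\|(s,n)\|. \tag{5.4}$$

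Hence $\hat z(a,0)$ is the unique minimizer for $\hat y(a,0)$. Taking $a=0$ and using (2.4), we see that $\varphi$ is Lipschitz near the origin. By compactness, minimizers for $y$ tend to the origin as $y\to0$. They are therefore local minimizers, and stationary points, of $p_y$.

Perturbations in $A$ and in $B$ act on different scales. For $y=a+b$ with $a\in A$ and $b\in B$, write $[y]=\|a\|+\|b\|^{1/2}$ and define

$$m(y)=\min_{z:\,(a,z)\in T}\ \max_{w\in\Lambda(x_0)}\Big\{\langle w,y\rangle+\tfrac12H_{x_0,w}(a,z)\Big\}.$$

Since the multipliers are definite and form a compact set, this is a strongly convex problem. We denote its solution by $D(y)$.

**Theorem 5.5** (expansion for all parameters). *Under Assumption 5.1,*

$$\varphi(y_0+y)=\varphi(y_0)+m(y)+o([y]^2)\qquad\text{as }y\to0.$$

*If $y_k\to0$, and $z_k$ is a stationary point of $p_{y_0+y_k}$ with $z_k\to z_0$ and $p(y_0+y_k,z_k)\to p(x_0)$, then*

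$$z_k=z_0+D(y_k)+o([y_k]).$$

*In particular, this holds for any minimizers $z_k$ for $y_0+y_k$.*

*Proof.* Let $g_2$ and $\beta_2$ be the quadratic terms in the Taylor expansions of $g$ and $\beta$ at the origin. In coordinates, the objective of the problem defining $m(y)$ is

$$\phi(y,u)=g_2(a,u)+\sigma\big(b-\beta_2(a,u)\big).$$

This function is continuous, and uniformly strongly convex in $u$. Its minimizer $u^*(y)$ is therefore continuous, and $D(y)=u^*(y)+\nabla_a\nu(0)a$. For $t>0$, replacing $(a,b)$ by $(ta,t^2b)$ multiplies $u^*$ by $t$ and $m$ by $t^2$.

Let $x_k=(y_k,z_k)$ have coordinates $(a_k,u_k,s_k,n_k)$, and write $y_k=a_k+b_k$. Put $t_k=[y_k]+\|u_k\|$, so that $s_k=b_k-\beta(a_k,u_k)=O(t_k^2)$. By Lemma 2.5 there is a multiplier at $x_k$ for large $k$, so (5.2) yields

$$p(y_k,z)\ge p(x_k)-r\|z-z_k\|^2$$

for all $z$ in a fixed neighborhood of the origin.

First apply this inequality at the point with coordinates $(a_k,u_k,s_k,n_k')$, where $n_k'=O(\|s_k\|)$ comes from Lemma 5.3(ii). With Lemma 5.3(i), we obtain

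$$\delta\|n_k\|\le O(\|s_k\|)+r\|n_k-n_k'\|^2.$$

Since $n_k\to0$, it follows that $n_k=O(t_k^2)$. If $t_k=0$, then $x_k=0$ and there is nothing to prove. So, arguing by subsequences, we may suppose

$$a_k/t_k+b_k/t_k^2\to\bar y,\qquad u_k/t_k\to\bar u,\qquad[\bar y]+\|\bar u\|=1.$$

Now fix $u\in E$, and apply Lemma 5.3(ii) at $(a_k,\,t_ku,\,b_k-\beta(a_k,t_ku))$. We obtain points $z_k'$ with

$$\limsup_k p(y_k,z_k')/t_k^2\le\phi(\bar y,u),\qquad (z_k'-z_k)/t_k\to u-\bar u,$$

where the second limit uses $\nabla_u\nu(0)=0$. Combining this with Lemma 5.3(i), for arbitrarily small $\epsilon$, gives

$$\phi(\bar y,\bar u)\le\liminf_k\frac{p(x_k)}{t_k^2}\le\limsup_k\frac{p(x_k)}{t_k^2}\le\phi(\bar y,u)+r\|u-\bar u\|^2.$$

As $u$ is arbitrary and $\phi(\bar y,\cdot)$ is convex, $\bar u=u^*(\bar y)$. Taking $u=\bar u$ shows $p(x_k)/t_k^2\to m(\bar y)$.

Since $u^*(0)=0$, we must have $\bar y\ne0$, so $t_k=O([y_k])$. Continuity and scaling now give $u_k-u^*(y_k)=o([y_k])$ and $p(x_k)-m(y_k)=o([y_k]^2)$. The expansion of $z_k$ follows because $z_k=u_k+\nabla_a\nu(0)a_k+O(t_k^2)$. The expansion of $\varphi$ follows by choosing $z_k$ to be minimizers. □

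Our last theorem decides when partial minimization preserves partial smoothness.

**Theorem 5.6** (partly smooth value functions). *Under Assumption 5.1, the function $\varphi$ is partly smooth at $y_0$ relative to some manifold if and only if the smooth case of Theorem 4.1 holds. In that case, for every $y\in P$ near $y_0$, the point $\Psi(y)$ is the unique minimizer for $y$, the function $\varphi$ is partly smooth at $y$ relative to $P$, and $\partial\varphi(y)=\Lambda(y,\Psi(y))$.*

*Proof.* We first show that, for small $a$,

$$M(a)=0\ \Rightarrow\ \hat\partial\varphi(\hat y(a,0))=\partial\varphi(\hat y(a,0))=\Lambda(\hat x(a,0)). \tag{5.7}$$

Write $x=(y,z)=\hat x(a,0)$. Since $z$ is the unique minimizer for $y$, we have $\partial\varphi(y)\subset\Lambda(x)$. Conversely, any $w\in\Lambda(x)$ has the form $\hat w(a,\lambda)$ with $\lambda\in W$, by Lemmas 2.5 and 3.6. Fix $\epsilon\in(0,1)$, put $\lambda'=(1-\epsilon)\lambda\in W$, and define a $C^1$ function

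$$\ell(a'+b')=L(a',\hat u(a',\lambda'),\lambda')+\langle\lambda',b'\rangle\qquad(a'\in A_0,\ b'\in B).$$

By (4.3), $\hat u(a,\lambda')=\hat u(a,0)$. Hence $\ell(y)=\varphi(y)$ and $\nabla\ell(y)=\hat w(a,\lambda')$.

Consider any sequence $y_k=a_k+b_k\to y$, with minimizers $z_k$. Uniqueness and the continuity of $\varphi$ give $z_k\to z$. Write $(y_k,z_k)=\chi(a_k,u_k)+e_k$, where $e_k=(s_k,n_k)\to0$. There are subgradients of $p$ at $\chi(a_k,u_k)$ converging to $(w,0)$. So (5.2) and Lemma 5.3(i) give, respectively,

$$\varphi(y_k)\ge g(a_k,u_k)+\langle\lambda,s_k\rangle-o(\|e_k\|),\qquad \varphi(y_k)\ge g(a_k,u_k)+\delta\|e_k\|.$$

Average these with weights $1-\epsilon$ and $\epsilon$. For large $k$ we obtain

$$\varphi(y_k)\ge g(a_k,u_k)+\langle\lambda',s_k\rangle=L(a_k,u_k,\lambda')+\langle\lambda',b_k\rangle\ge\ell(y_k).$$

Thus $\hat w(a,\lambda')\in\hat\partial\varphi(y)$. Letting $\epsilon\downarrow0$ proves (5.7).

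Suppose the smooth case holds, so that $M(a)=0$ for all small $a$. Inequality (5.4) shows that $\Psi(y)$ is the unique minimizer for each small $y\in P$, so $\varphi|_P$ is smooth. By (5.7), the Lipschitz function $\varphi$ is regular at such points. Since $x=(y,\Psi(y))$ has a strong multiplier,

$$\operatorname{par}\partial\varphi(y)=\operatorname{par}\Lambda(x)=K(x)=N_P(y).$$

It remains to check inner semicontinuity of $\partial\varphi$ along $P$. The multipliers $w=\hat w(a,\lambda)$ with $(w,0)\in\operatorname{ri}\partial p(x)$ are dense in $\Lambda(x)$. For each of them, (3.3) and Lemma 2.2 show that $\hat w(a',\lambda)$ is a multiplier at $\hat x(a',\lambda)=\hat x(a',0)$ whenever $a'$ is near $a$. These multipliers tend to $w$ as $a'\to a$, as required.

Conversely, suppose $\varphi$ is partly smooth at the origin relative to $\mathcal M$. Since $M(0)=0$, (5.7) gives $\partial\varphi(0)=\Lambda$. Hence $N_{\mathcal M}(0)=B$, and $\mathcal M$ is locally a graph over $A$. For small $a\in A$, let $y$ be the point of this graph above $a$, let $z$ be a minimizer for $y$, and write $x=(y,z)=\chi(a,u)+e$ with $e\in B\times F$. Regularity gives $\partial\varphi(y)\subset\Lambda(x)$, and subgradient continuity provides $w\in\partial\varphi(y)$ tending to zero with $a$. As in the identification argument of [8], inequality (5.2) and Lemma 5.3(i) imply

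$$\delta\|e\|\le p(x)-g(a,u)\le\|w\|\,\|e\|+r\|e\|^2.$$

So $e=0$ for small $a$, and $x\in\mathcal Q$.

Now $K(x)\supset\operatorname{par}\partial\varphi(y)$, and by (2.1) the latter subspace has dimension $\dim B$. Hence $\nabla_u\beta(a,u)=0$ by (3.4), and then (3.3) gives $\nabla_ug(a,u)=0$. Thus $u=\hat u(a,0)$ and $M(a)=0$. Since this holds for all small $a$, the smooth case holds. □

## 6. Examples

Each function below is a smooth function plus the composition of a finite convex function with a smooth map. It is therefore locally Lipschitz and prox-regular [17, Prop. 13.32]. In the first two examples, partial smoothness follows from the chain rule [10, Thm. 4.2], since the inner maps are submersions.

*Example* 6.1 (the bounds are attained). Let $C\subset\mathbf R^d$ be a compact convex neighborhood of the origin, with support function $\sigma_C$. Let $e$ be a unit vector, and let $\psi:\mathbf R\to\mathbf R$ be smooth with $\psi(0)=0$. With parameter $(a,b)\in\mathbf R\times\mathbf R^d$ and variable $u\in\mathbf R$, define

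$$p(a,b,u)=\sigma_C\big(b-\psi(a)ue\big)+\tfrac12u^2,\qquad\mathcal Q=\{b=\psi(a)ue\}.$$

The origin is a strong critical point, with $\Lambda=\{0\}\times C$ and $H(u)=u^2$. Let $J$ be the interval $\langle C,e\rangle$. A point of $\mathcal Q$ is stationary exactly when $u\in\psi(a)J$, so locally

$$P=\{(a,\psi(a)^2te):t\in J\},\qquad\Psi(a,\psi(a)^2te)=\psi(a)t.$$

The smooth case holds if and only if $\psi$ vanishes near zero. Otherwise $\theta$ is the length of $J$. The lower bound comes from comparing the endpoints of $J$ at fixed $a$. The upper bound comes from Lemma 3.7, since $b-b'$ is parallel to $e$. As $e$ varies, $\theta$ takes every value allowed by Theorem 4.6. The choice $\psi(a)=\exp(-1/a^2)$ shows that the derivatives of the data at $x_0$, even of all orders, cannot distinguish the two cases.

Problem (1.1) is the instance $C=[-1,1]$, $e=1$, $\psi(a)=a$. Adding $a^2$ to its objective makes it jointly convex without changing the minimizers. By Theorem 5.6, the value function of a convex, semialgebraic, partly smooth function can thus fail to be partly smooth at a parameter whose minimizer is a strong critical point.

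*Example* 6.2 (sums of norms). Consider

$$p(y,z)=\tfrac12\|z\|^2+\sum_{i=1}^k\|C^iz-d^i\|,$$

where the parameter $y$ lists the matrices $C^i$ and the vectors $d^i$. Let $z_0$ minimize $p_{y_0}$, and suppose $0\in\operatorname{ri}\partial p_{y_0}(z_0)$. Let $I$ index the terms that vanish at $x_0$, so that $\mathcal Q$ is defined locally by $C^iz=d^i$ for $i\in I$. The slice $\mathcal Q_{y_0}$ is locally affine, and $z_0$ is a strong critical point relative to it.

If $C$ is the matrix obtained by stacking the $C^i$ for $i\in I$, then $\dim K(y,z)=\dim\operatorname{Ker}C^T$. Condition (1.2) thus requires $C$ to have full row rank at $y_0$. We claim that the smooth case holds exactly when $C$ has full row rank *or* full column rank at $y_0$.

Sufficiency follows from Theorem 4.1(iv). For necessity, any variation $\Delta C$ extends to a tangent vector to $\mathcal Q$, by taking $\Delta d=\Delta C\,z_0$ and $\Delta z=0$. The map $y\mapsto C$ is therefore a submersion on $P_0$ at $y_0$, so $P_0$ contains points arbitrarily near $y_0$ at which $C$ has maximal rank. If $C$ is rank deficient at $y_0$, then $\dim K$ drops at these points, and the square-root case holds.

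If only the vectors $d^i$ are treated as parameters, then $\dim K$ is constant. The smooth case then holds, and the value function is partly smooth, whatever the rank of $C$.

*Example* 6.3 (the remainder cannot be improved). Let $\omega$ be any positive function with $\omega(t)=o(\sqrt t)$ as $t\downarrow0$. Put $\epsilon_k=8^{-k}$, and choose $t_k>0$ with $t_{k+1}\le t_k/2$ and

$$s_k:=\sqrt{\epsilon_kt_k/8}\ \ge\ k\,\omega(t_k).$$

On $\mathbf R^2$ define

$$p(y,z)=z^2+\max\Big\{|y|,\ \sup_k\big[(1+\epsilon_k)y-4s_k^2-(z+s_k)^2\big]\Big\}.$$

Each function $z^2-(z+s_k)^2$ is affine, so $p$ is finite and convex. Moreover,

$$0\le p(y,z)-z^2-|y|\le\sup_k\max\{0,\ \epsilon_k|y|-4s_k^2\}=o(|y|).$$

Hence $\partial p(0,z)=[-1,1]\times\{2z\}$, and $p$ is partly smooth relative to $\{0\}\times\mathbf R$. Assumption 5.1 holds at the origin, the rank is constant, and $D\equiv0$.

Keeping only the $k$th term of the supremum gives

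$$p(t_k,z)\ge t_k+\max\{z^2,\ 3s_k^2-2s_kz\},$$

and the right-hand side has the unique minimizer $z=s_k$. Equality holds at that point. Indeed, the $j$th term of the supremum there is

$$t_k+\epsilon_j(t_k-t_j/2)-(s_k+s_j)^2.$$

This equals $t_k$ for $j=k$. It is at most $t_k$ for $j<k$, since $t_k\le t_j/2$, and also for $j>k$, since $\epsilon_jt_k\le s_k^2$.

The minimizer of $p_{t_k}$ is therefore $s_k\ge k\,\omega(t_k)$. So the remainder $o([y])$ for minimizers in Theorem 5.5 cannot be replaced by $O(\omega(|y|))$ for any such $\omega$, even for convex functions in the smooth case. In particular, the smooth case gives no Lipschitz estimate for parameters outside $P$.

## References

[1] M. Benko and R. T. Rockafellar, *Variational sufficiency and solution stability in optimization*, arXiv:2602.18796, 2026.

[2] J. F. Bonnans, R. Cominetti, and A. Shapiro, *Sensitivity analysis of optimization problems under second order regular constraints*, Math. Oper. Res., 23 (1998), pp. 806–831.

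[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] D. Drusvyatskiy and A. S. Lewis, *Optimality, identifiability, and sensitivity*, Math. Program., 147 (2014), pp. 467–498.

[5] J. Fadili, J. Malick, and G. Peyré, *Sensitivity analysis for mirror-stratifiable convex functions*, SIAM J. Optim., 28 (2018), pp. 2975–3000.

[6] H. Gfrerer, *Hölder continuity of solutions of perturbed optimization problems under Mangasarian–Fromovitz constraint qualification*, in Parametric Optimization and Related Topics, Akademie-Verlag, Berlin, 1987.

[7] N. T. V. Hang and E. Sarabi, *A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions*, arXiv:2411.00655, 2024.

[8] W. L. Hare and A. S. Lewis, *Identifying active constraints via partial smoothness and prox-regularity*, J. Convex Anal., 11 (2004), pp. 251–266.

[9] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, *Critical solutions of nonlinear equations: Stability issues*, Math. Program., 168 (2018), pp. 475–507.

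[10] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[11] A. S. Lewis, J. Liang, and T. Tian, *Partial smoothness and constant rank*, SIAM J. Optim., 32 (2022), pp. 276–291.

[12] A. S. Lewis and S. Zhang, *Partial smoothness, tilt stability, and generalized Hessians*, SIAM J. Optim., 23 (2013), pp. 74–94.

[13] S. Liu, *A $\mathcal{VU}$-calculus for composite functions and the $\mathcal U$-Hessian of partly smooth functions*, arXiv:2609.18683, 2026.

[14] B. S. Mordukhovich and T. T. A. Nghia, *Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control*, SIAM J. Optim., 24 (2014), pp. 1344–1381.

[15] D. Ralph and S. Dempe, *Directional derivatives of the solution of a parametric nonlinear program*, Math. Programming, 70 (1995), pp. 159–172.

[16] S. M. Robinson, *Generalized equations and their solutions, part II: Applications to nonlinear programming*, Math. Programming Stud., 19 (1982), pp. 200–221.

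[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] A. Shapiro, *Sensitivity analysis of nonlinear programs and differentiability properties of metric projections*, SIAM J. Control Optim., 26 (1988), pp. 628–645.
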